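# The Minimax Regret of Online Joint Bid/Daily Budget Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser running $N$ pay-per-click campaigns chooses, every day, one of $K$ bids for each campaign and a split of the daily budget. The known $\sqrt T$ regret guarantees for this task rely on a finite budget grid and a stationary Gaussian process model. We determine the minimax regret when budgets are continuous and the only structural assumption is diminishing returns in the budget. Suppose that the learner may exceed the daily budget by a fraction $\rho\in[0,1]$. For every fixed $N$, the minimax regret over $T$ days is, up to logarithmic factors,

$$\sqrt{KT\cdot\min\{K^{N-1},\ \rho^{-1/2},\ (T/K)^{1/5}\}}.$$

The upper bounds hold for adversarially changing revenues. The lower bounds hold for stationary revenues, even when all campaigns but one are known. Bids alone, or budgets alone, can be learned with regret $\tilde O(\mathrm{poly}(N,K)\sqrt T)$. Under a hard daily budget, the two together cannot. The coefficient of $\sqrt T$ must grow as $K^{N/2}$, and the best exponent of $T$ compatible with polynomial dependence on $N$ is $3/5$, already for two bids.

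## 1. Introduction

Pay-per-click platforms give an advertiser two controls per campaign. The bid determines which auctions are won, and the daily budget determines how long the campaign stays in the market. The campaigns share one daily budget, and each returns a single noisy observation per day.

Nuara, Trovò, Gatti and Restelli [1] formulate the joint choice of these controls as a combinatorial semi-bandit over a multiple-choice knapsack. They give $\tilde O(\sqrt T)$ regret bounds for responses drawn from Gaussian processes on a finite grid. They leave two matters for future work: adapting the discretization, and handling environments that change over time.

Both lead to the same question. How hard is the problem when neither a grid nor a smoothness model is imposed, and one knows only that extra budget has diminishing returns? Concavity usually yields $\sqrt T$ regret, and observing each campaign separately usually yields polynomial dependence on $N$. We show that these two benefits cannot be had together under a hard budget, and we determine the rate that replaces them.

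### 1.1 Previous Results on Bid and/or Daily Budget Optimization

The combinatorial bandit approach of [1] has been developed for multichannel and multi-task budget allocation [2, 3]. For continuous budgets and unknown Lipschitz responses, Zuo and Joe-Wong [4] obtain $\tilde O(T^{2/3})$ stochastic regret by fixed discretization, and raise the questions of adaptive discretization and lower bounds. To our knowledge, $2/3$ is the best previous exponent that applies to our problem with polynomial dependence on $N$ and $K$.

Bachoc et al. [5] prove a $\tilde\Theta(N\sqrt T)$ rate when the response curves are known up to scale. They also show that unknown curves that are merely monotone force linear regret. Other works optimize only the budgets [6], impose one budget over the whole horizon [7], or assume joint concavity in all controls [8].

### 1.2 Original Contributions

Our main result, Theorem 4, gives the minimax regret up to logarithmic factors for every fixed $N$. There are three regimes.

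| Regime | Minimax regret |
|---|---|
| Hard budget, $K\le T\le K^{5N-4}$ | $K^{2/5}T^{3/5}$ |
| Hard budget, $T\ge K^{5N-4}$ | $\sqrt{K^NT}$ |
| Overspending $\rho\ge\max\{(K/T)^{2/5},K^{-2(N-1)}\}$ | $\rho^{-1/4}\sqrt{KT}$ |

In the second regime, the learner pays as if each of the $K^N$ bid profiles were a separate arm. This happens although revenues are additive and only one campaign is unknown. The reason is that known campaigns can create exponentially many tied optima, each leaving a different budget to the unknown one. With two bids and $O(\log T)$ campaigns, the exponent of $T$ already comes arbitrarily close to $3/5$ (Theorem 5).

The first and third rates are attained by one algorithm, whose regret is linear in $N$. It rebuilds its partition of the budget axis every day and solves a convex program of polynomial size.

The obstruction persists, with exponent at least $4/7$, when every curve on every day has the factorized form used in [1] (Theorem 6).

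### 1.3 Structure of the Paper

Section 2 defines the problem, Section 3 presents the algorithms, and Section 4 states the regret bounds. Section 5 discusses what remains open. All proofs are in Appendix A.

## 2. Problem Formulation

### 2.1 Optimization Problem Formulation

There are $N$ campaigns and a set of bids $X=\{0,\dots,K-1\}$. The total daily budget is normalized to $1$. Let $\mathcal F$ be the class of continuous, concave, nondecreasing functions $f:[0,\infty)\to[0,1]$ with $f(0)=0$. With bid $x$ and budget $y$, campaign $j$ has expected revenue $f_{j,t}(x,y)$ on day $t$, where $f_{j,t}(x,\cdot)\in\mathcal F$. No relation between different bids is assumed.

A *superarm* $S=(\mathbf x,\mathbf y)$ consists of a *bid profile* $\mathbf x\in X^N$ and budgets $\mathbf y\in[0,\infty)^N$. The clairvoyant value is

$$\mathrm{OPT}_T=\max\Big\{\sum_{t=1}^T\sum_j f_{j,t}(x_j,y_j)\ :\ \sum_j y_j\le1\Big\}.\tag{1}$$

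The class $\mathcal F$ contains the *factorized* curves of [1], normalized and with the value per click absorbed:

$$f(x,y)=\min\{n^{\mathsf{sat}}(x),\ y\,e^{\mathsf{sat}}(x)\}.\tag{2}$$

Conversely, every $f\in\mathcal F$ with finitely many linear pieces can be written as

$$f(y)=\sum_u c_u\min\{y,u\},\qquad c_u\ge0,\quad\sum_u c_uu\le1,\tag{3}$$

where $c_u$ is the drop in slope at the breakpoint $u$. Such an $f$ is therefore the mean of a factorized curve whose cost per click is random.

### 2.2 Learning Problem Formulation

The environment fixes all the functions $f_{j,t}$ in advance. It is *stationary* if they do not depend on $t$. On day $t$, the learner plays a superarm with

$$\sum_j y_{j,t}\le1+\rho,$$

where $\rho\in[0,1]$ is a given tolerance. The case $\rho=0$ is a hard budget. The learner then observes a revenue $r_{j,t}\in[0,1]$ for every campaign, with conditional mean $f_{j,t}(x_{j,t},y_{j,t})$. As in the unfactorized setting of [1], the time at which a budget runs out is not used.

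The pseudo-regret of a policy $\mathfrak U$ is

$$\mathcal R_T(\mathfrak U)=\mathrm{OPT}_T-\mathbb E\sum_{t,j}r_{j,t}.$$

The minimax regret $\mathcal R_T^*$ is its infimum over policies of its supremum over environments. Throughout, $T\ge K$ and

$$M_0=\min\{\rho^{-1/2},(T/K)^{1/5}\},\qquad M=\min\{K^{N-1},M_0\},\qquad\Lambda=\log(2NKT),$$

with $0^{-1/2}=\infty$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

### 2.3 Previous Results on Related Learning Problems

Bandit convex optimization admits $\tilde O(\sqrt T)$ regret [9, 10], but (1) is concave only once the bid profile is fixed. Ye et al. [11] study mixed discrete and continuous decisions and obtain dynamic regret bounds of order $T^{7/8}$ with one-point feedback. The exponent $3/5$ is known for twice-smooth, non-concave rewards on an interval [12]. Here it arises without smoothness, from a finite choice among concave curves.

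We use several existing tools:

- entropic regularization of marginals for semi-bandits [13];
- implicit exploration [14];
- the one-dimensional kernel of Bubeck, Eldan and Lee [10], of which Theorem 2 is an adaptation;
- one-sided linear estimates of concave functions, familiar from shape-restricted confidence bands [15].

Our main lower-bound construction is similar in spirit to Carstensen's multiscale examples in parametric optimization [16]. Theorem 6 uses Toom's idea of multiplying by polynomial interpolation [17].

## 3. Proposed Method

### 3.1 The Main Algorithm

Set $H=NT$ and $Y=\{1/H,2/H,\dots,(H-N+1)/H\}$. Let $\mathcal S$ be the set of superarms with budgets in $Y$ and total budget at most $1$. The size of this grid enters the regret only through logarithms.

For each campaign $j$, a superarm has a *label* $\phi_j(S)$ in a finite set $\mathcal A$. Let $\mathcal Q$ be the polytope of tuples $p=(p_1,\dots,p_N)$ of label marginals of distributions on $\mathcal S$. Given $\eta>0$, the algorithm performs three steps on day $t$.

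1. **Optimize.** Compute
$$p_t=\arg\min_{p\in\mathcal Q}\ \sum_j\sum_{a\in\mathcal A}p_j(a)\Big[\log p_j(a)+\eta\sum_{s<t}\hat\ell_{j,s}(a)\Big].$$
2. **Sample.** Draw $(\mathbf x_t,\hat{\mathbf y}_t)\in\mathcal S$ with marginals $p_t$. Play the bids $\mathbf x_t$ with a perturbation $\mathbf y_t$ of the budgets $\hat{\mathbf y}_t$.
3. **Update.** Form loss estimates $\hat\ell_{j,t}:\mathcal A\to[0,\infty)$.

The next two subroutines each specify the labels, the perturbation and the estimates. In both, every label occurs in $\mathcal S$. The entropy term then makes all coordinates of $p_t$ positive.

### 3.2 Chord Subroutine

The label is $\phi_j(S)=(x_j,y_j)$. Put $\rho'=M_0^{-2}\in[\rho,1]$, $m=\lceil4M_0\rceil$ and $\gamma=1/T$. Toss a fair coin $\xi_t\in\{0,1\}$. Play $\hat{\mathbf y}_t$ if $\xi_t=1$, and $(1+\rho')\hat{\mathbf y}_t$ otherwise. If $\rho'>\rho$, further divide every played budget by $1+\rho'$, so that the total is at most $1$.

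To define the estimates, fix $j$, $t$ and a bid $x$. Write $p(y)=p_{j,t}(x,y)$, and measure budgets in units of $1/H$. For $A\subseteq Y$, let $\bar y(A)$ and $\bar f(A)$ be the $p$-weighted averages of $y$ and of $f(y)$ over $A$.

**Cells.** Split $Y$ into *blocks* $D=Y\cap[2^k,2^{k+1})$. Within a block, let $G(y)=\gamma+p(\{z\in D:z\le y\})$. A *run* is a maximal interval of $D$ on which both

$$\lfloor my/2^k\rfloor\qquad\text{and}\qquad\lfloor\log_{1+1/m}(G(y)/\gamma)\rfloor$$

are constant. The first point of a run forms one *cell*. Its remaining points, if any, form another.

**Chords.** Let $c$ be a $p$-median of a cell $I$. For $y\in I$ with $2^i\le y-c<2^{i+1}$, set

$$A_y=\{z\in I:z\le c\},\qquad B_y=\{z\in I:c+2^i\le z\le y\},\qquad\alpha_y=\frac{y-\bar y(B_y)}{\bar y(B_y)-\bar y(A_y)}.$$

For $y<c$, use the mirror image. For $y=c$, set $A_y=B_y=\{c\}$ and $\alpha_y=0$. In every case, $0\le\alpha_y\le1$ and $p(A_y)\ge p(B_y)$. Extending the chord through the two averages gives

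$$\mathcal Cf(y)=(1+\alpha_y)\bar f(B_y)-\alpha_y\bar f(A_y).$$

**Estimates.** We estimate $2-\mathcal Cf(y)$ by

$$\hat\ell_{j,t}(x,y)=1-\alpha_y+2\xi_t\mathbf 1\{x_{j,t}=x\}\left[\frac{(1+\alpha_y)(1-r_{j,t})\mathbf 1\{\hat y_{j,t}\in B_y\}}{p(B_y)+\gamma}+\frac{\alpha_yr_{j,t}\mathbf 1\{\hat y_{j,t}\in A_y\}}{p(A_y)+\gamma}\right].$$

For concave $f$, the value $\mathcal Cf(y)$ is optimistic everywhere, including at kinks. The cells are chosen so that the extra revenue on days with $\xi_t=0$ pays for this optimism.

### 3.3 Kernel Subroutine

The label is $\phi_j(S)=(\mathbf x,y_j)$. Let $\pi(\mathbf x)$ be the probability of drawing the profile $\mathbf x$, and let $\boldsymbol\mu(\mathbf x)$ be the conditional mean of $\hat{\mathbf y}_t$ given that profile. Draw $U$ uniformly from $[0,1]$ and play

$$\mathbf y_t=(1-U)\boldsymbol\mu(\mathbf x_t)+U\hat{\mathbf y}_t.$$

These budgets sum to at most $1$.

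Fix $j$ and $\mathbf x$. Write $\mu=\mu_j(\mathbf x)$, and let $p(\cdot)$ be the conditional law of $\hat y_{j,t}$. Let $k_y$ be the density of $(1-U)\mu+Uy$ with respect to Lebesgue measure plus a unit atom at $\mu$. With $\bar k=\sum_yp(y)k_y$, set

$$\hat\ell_{j,t}(\mathbf x,y)=\frac{\mathbf 1\{\mathbf x_t=\mathbf x\}}{\pi(\mathbf x)}\left[2(1-r_{j,t})\frac{k_y(y_{j,t})}{\bar k(y_{j,t})}+r_{j,t}\right].$$

### 3.4 Optimize Subroutine

Superarms in $\mathcal S$ are paths in the knapsack graph whose nodes record a campaign and the budget used so far. For Chord, $\mathcal Q$ is thus a projection of a flow polytope with $O(NKH^2)$ variables. Step 1 is a convex program of polynomial size, and Step 2 follows the flow at random. Kernel keeps track of all $K^N$ profiles, and we use it only to complete the minimax characterization.

## 4. Regret Analysis

### 4.1 Unfactorized Model

In the two upper bounds, $\eta$ is tuned as in Lemma 1 of the appendix.

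**Theorem 1.** *In every environment, the algorithm with the Chord subroutine has regret*

$$O\big(N\Lambda^{5/2}\sqrt{KM_0T}\big)=\tilde O\big(N\min\{K^{2/5}T^{3/5},\ \rho^{-1/4}\sqrt{KT}\}\big).$$

**Theorem 2.** *In every environment, the algorithm with the Kernel subroutine never overspends and has regret $O\big(N^{3/2}\Lambda\sqrt{K^NT}\big)$.*

With $K=1$, Theorem 2 shows that budgets alone can be learned with regret $\tilde O(N^{3/2}\sqrt T)$. With fixed budgets, $N$ copies of Exp3 [18] learn the bids with regret $\tilde O(N\sqrt{KT})$. The joint problem is harder.

**Theorem 3.** *Let $K\ge2$. Let $0\le n<N$ and $1\le q\le K$ be integers with $(320q)^n\le M_0$. Then*

$$\mathcal R_T^*\ge\tfrac1{64}\sqrt{Kq^nT}.$$

*This holds for stationary environments with independent Bernoulli revenues in which all campaigns but one are known.*

The idea is as follows. For a fixed bid profile, the optimal budgets equalize marginal revenues at a common price $\lambda$. We let the bid of the $s$-th known campaign select the $s$-th digit of $\lambda$. To make all profiles tie, that campaign must compensate for the interaction between its digit and the earlier ones. It cannot see the other bids, but its curves can be shaped to read them from $\lambda$. The result is $q^n$ tied optima with different prices, and a small concave bump in the unknown curve can be hidden at any of them.

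Together, Theorems 1–3 give the main result.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $N\ge1$, $T\ge K\ge2$ and $\rho\in[0,1]$,*

$$\frac{26^{1-N}}{64}\sqrt{KMT}\ \le\ \mathcal R_T^*\ \le\ CN^{3/2}\Lambda^{5/2}\sqrt{KMT}.$$

*If $\rho=0$ and $T\ge K(320K)^{5(N-1)}$, then moreover $\mathcal R_T^*\ge\frac1{64}\sqrt{K^NT}$. The same bounds hold when only stationary environments are allowed.*

A large set of bids is not needed to approach the exponent $3/5$.

**Theorem 5.** *For every $\zeta>0$ there is $C_\zeta$ such that, if $K\ge2$, $\rho=0$, $T\ge C_\zeta$ and $N\ge C_\zeta\log T$, then $\mathcal R_T^*\ge T^{3/5-\zeta}$. This holds for stationary environments with one unknown campaign.*

So, even with two bids, no policy guarantees regret $\mathrm{poly}(N)\,T^\alpha$ under a hard budget for any $\alpha<3/5$. Theorem 1 attains $3/5$ up to logarithms.

### 4.2 Factorized Model

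The curves in the preceding lower bounds need not be ordered by bid. In [1], a higher bid raises $n^{\mathsf{sat}}$ and lowers $e^{\mathsf{sat}}$. Call an environment *factorized* if all its curves, on all days, have the form (2) with $n^{\mathsf{sat}}$ nondecreasing and $e^{\mathsf{sat}}$ nonincreasing in the bid.

**Theorem 6.** *Let $d\ge2$, $N=2d$, $\rho=0$ and $T=K^{7d-2}$, with $K$ sufficiently large in terms of $d$. There is $c_d>0$ such that every policy has regret at least $c_dT^{4/7}$ in some factorized environment. All campaigns but one can be taken stationary and known.*

Since $d$ is arbitrary, this excludes every bound $C(N)\,\mathrm{poly}(K)\,T^\alpha$ with $\alpha<4/7$. It suffices that one campaign's cost per click fluctuates from day to day.

## 5. Conclusions and Future Works

Under diminishing returns, the joint problem with a fixed number of campaigns is as hard as a bandit with $KM$ arms, up to logarithms. The quantity $M$ plays the role of the number of budget levels that must be explored. A hard daily budget forces a choice between exponential dependence on $N$ and regret of order $T^{3/5}$. Any constant overspending tolerance restores $\tilde O(N\sqrt{KT})$.

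These are worst-case statements, and the constants have not been optimized. Three questions remain open. First, outside the long-horizon regime, the two sides of Theorem 4 differ by a factor exponential in $N$. Second, for factorized environments we only locate the exponent in $[4/7,3/5]$. Third, our lower bounds concern revenue feedback, and informative observations of costs or exhaustion times may allow faster learning.

## Appendix A. Proofs

### A.1 Upper Bounds

Write $\mathbb E_t$ for expectation conditional on the days before $t$.

**Lemma 1.** *Suppose that, for all $j$, $t$ and $S=(\mathbf x,\mathbf y)\in\mathcal S$:*

- *(E1) $\mathbb E_t\hat\ell_{j,t}(\phi_j(S))\le2-f_{j,t}(x_j,y_j)$;*
- *(E2) $\mathbb E_t\langle p_{j,t},\hat\ell_{j,t}\rangle\ge2-\mathbb E_tr_{j,t}-\beta$;*
- *(E3) $\mathbb E_t\langle p_{j,t},\hat\ell_{j,t}^2\rangle\le V$.*

*Then, with $\eta=\sqrt{2\log(2|\mathcal A|)/(VT)}$, the regret is at most $N\big(1+\beta T+\sqrt{2VT\log(2|\mathcal A|)}\big)$.*

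*Proof.* Round each optimal budget $y_j$ in (1) to $y_j'=(\lfloor(H-N)y_j\rfloor+1)/H$. The resulting superarm $S$ belongs to $\mathcal S$, and $y_j'\ge(1-1/T)y_j$. Every $f\in\mathcal F$ then satisfies $f(y_j')\ge(1-1/T)f(y_j)$. So $S$ earns at least $\mathrm{OPT}_T-N$.

Let $\Phi_t$ be the objective in Step 1, divided by $\eta$. First-order optimality of $p_t$ gives

$$\Phi_{t+1}(p_{t+1})-\Phi_t(p_t)\ge\langle p_{t+1},\hat\ell_t\rangle+\frac1\eta\sum\Big(p_{t+1}\log\frac{p_{t+1}}{p_t}-p_{t+1}+p_t\Big),$$

where the sum runs over all coordinates $(j,a)$. Minimizing over each coordinate of $p_{t+1}$, and using $\hat\ell_t\ge0$, bounds the right side below by

$$\frac1\eta\sum p_t(1-e^{-\eta\hat\ell_t})\ge\langle p_t,\hat\ell_t\rangle-\frac\eta2\langle p_t,\hat\ell_t^2\rangle.$$

Also, $\Phi_1(p_1)\ge-N\log|\mathcal A|/\eta$ and $\Phi_{T+1}(p_{T+1})\le\sum_{t,j}\hat\ell_{j,t}(\phi_j(S))$. Sum over $t$, take expectations and apply (E1)–(E3). The regret against $S$ is at most $N(\beta T+\log|\mathcal A|/\eta+\eta VT/2)$. ∎

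**Lemma 2.** *In the notation of Section 3.2, let $w_y=1/(p(B_y)+\gamma)$. For every $f\in\mathcal F$:*

*(a) $\mathcal Cf(y)\ge f(y)$ for all $y\in Y$;*

*(b) $\sum_yp(y)\,\mathcal Cf(y)\le\gamma+\frac12\sum_yp(y)\big[f(y)+f((1+\rho')y)\big]$;*

*(c) $\sum_yp(y)w_y=O(m\Lambda^4)$.*

*Proof.* (a) The case $y=c$ is trivial. The case $y<c$ mirrors $y>c$, since only concavity is used. For $a\in A_y$ and $z\in B_y$ we have $a<z\le y$, so

$$(y-z)f(a)+(z-a)f(y)\le(y-a)f(z).$$

Average independently over $a$ and $z$, divide by $\bar y(B_y)-\bar y(A_y)$, and rearrange.

(b) Replace $f$ by its linear interpolant on $\{0\}\cup Y\cup(1+\rho')Y$, extended as a constant. By (3) and linearity, it suffices to show that $h_u(y)=\min\{y,u\}$ satisfies

$$\sum_yp(y)[\mathcal Ch_u(y)-h_u(y)]\le\gamma u+\frac12\sum_yp(y)[h_u((1+\rho')y)-h_u(y)].\tag{4}$$

All terms on the right are nonnegative. The operator $\mathcal C$ is exact on any cell where its argument is affine. So the left side vanishes unless some cell $I$ has endpoints $l<u<l'$, and there is at most one such cell.

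Let $D=Y\cap[2^k,2^{k+1})$ be its block, and put $P=p(\{z\in D:z<l\})$. The point $l-1$ lies in the same run as $I$. Hence

$$p(I)=G(l')-G(l-1)\le\frac{\gamma+P}m,\qquad u-l\le\frac{2^k}m.$$

On $I$, the function $h_u$ takes values in $[l,u]$, so $\mathcal Ch_u-h_u\le2(u-l)$ there. The left side of (4) is therefore at most $2(\gamma+P)(u-l)/m$.

For each $z\in D$ with $z<l$,

$$h_u((1+\rho')z)-h_u(z)\ge\min\{\rho'2^k,\ u-l\}\ge\frac{4(u-l)}m,$$

because $m\ge4$ and $\rho'm^2\ge4$. The right side of (4) is thus at least $\gamma u+2P(u-l)/m$, which proves (4).

(c) There are $O(\Lambda)$ blocks. The two indices defining runs are nondecreasing in $y$ and take $O(m\Lambda)$ values, so each block has $O(m\Lambda)$ cells. Divide a cell into $O(\Lambda)$ groups: its median, and the sets of points that lie on the same side of it and share the same $i$. Within a group, the sets $B_y$ are the successive prefixes in order of distance from the median. The group therefore contributes at most $\int_\gamma^{1+\gamma}ds/s=\log(1+T)$. ∎

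**Proof of Theorem 1.** Suppose first that $\rho'=\rho$. Let $f=f_{j,t}(x,\cdot)$. Then

$$\mathbb E_t\hat\ell_{j,t}(x,y)=1-\alpha_y+(1+\alpha_y)(1-\bar f(B_y))\frac{p(B_y)}{p(B_y)+\gamma}+\alpha_y\bar f(A_y)\frac{p(A_y)}{p(A_y)+\gamma}.$$

Since $\alpha_y\in[0,1]$ and $p(A_y)\ge p(B_y)$,

$$2-\mathcal Cf(y)-3\gamma w_y\le\mathbb E_t\hat\ell_{j,t}(x,y)\le2-\mathcal Cf(y).$$

At most one term in the estimator's bracket is nonzero, so $\mathbb E_t\hat\ell_{j,t}(x,y)^2\le2+20w_y$.

Let $W=\Theta(Km\Lambda^4)$ be the bound of Lemma 2(c), summed over bids. Lemma 2(a) gives (E1). Lemma 2(b), summed over bids, gives (E2) with $\beta=(K+3W)/T$. Finally, (E3) holds with $V=2+20W$. If $W\le T$, Lemma 1 gives regret $O(N\sqrt{WT\Lambda})$. Otherwise the regret is at most $NT\le N\sqrt{WT}$. Since $m=O(M_0)$, the claim follows.

If $\rho'>\rho$, the same argument applies to the curves $y\mapsto f_{j,t}(x,y/(1+\rho'))$, which belong to $\mathcal F$. By concavity, their clairvoyant value is at least $\mathrm{OPT}_T-\rho'NT$. In this case $M_0=(T/K)^{1/5}$, so $\rho'NT=N\sqrt{KM_0T}$. ∎

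**Proof of Theorem 2.** Fix $j$, $t$ and $\mathbf x$. Put $f=f_{j,t}(x_j,\cdot)$, $F(y)=\int fk_y$ and $\bar F=\int f\bar k$. Concavity gives $2F(y)\ge f(y)+f(\mu)$. Since $\bar k$ has mean $\mu$, it also gives $\bar F\le f(\mu)$. Therefore

$$\mathbb E_t\hat\ell_{j,t}(\mathbf x,y)=2-2F(y)+\bar F\le2-f(y),$$

which is (E1). Averaging the equality over $y\sim p$ gives $2-\bar F$, and $\bar F$ is the expected revenue given $\mathbf x$. So (E2) holds with $\beta=0$.

The contribution of $\mathbf x$ to (E3) is at most

$$2+8\int\frac{\sum_yp(y)k_y^2}{\bar k}\le2+8\int\max_yk_y.$$

At most one grid point satisfies $|y-\mu|<1/(2H)$, and its density integrates to $1$. Every other $k_y$ has no atom and satisfies $k_y(z)\le\min\{2H,1/|z-\mu|\}$. Thus $\int\max_yk_y\le3+2\log(2H)$, and $V=O(K^N\Lambda)$. Apply Lemma 1 with $\log(2|\mathcal A|)=O(N\Lambda)$. ∎

### A.2 Lower Bounds

We specify hard instances through their Lagrangian duals. Campaign $0$ is unknown, campaigns $1,\dots,n$ are known, and any remaining campaigns have zero revenue.

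**Definition 1.** Let $0<\Delta\le1/2$ and $L\ge1$. An $(n,\Delta,L)$ *price system* consists of:

- a finite set $\mathcal P\subset[-1/2,1/2]$ whose points are at least $\Delta$ apart;
- convex $C^1$ functions $\psi_0$ and $\psi_{j,x}$ on $[-1,1]$, for $1\le j\le n$ and $x\in X$, with values and derivatives bounded by $L$ in absolute value.

We require $\psi_0$ to be $1$-strongly convex. Writing $\Psi_{\mathbf x}=\psi_0+\sum_{j=1}^n\psi_{j,x_j}$, we also require:

- (P1) every $\mathbf x\in X^n$ has a price $\lambda(\mathbf x)\in\mathcal P\cup\{-1,1\}$ with $\Psi_{\mathbf x}(\lambda(\mathbf x))\le0$;
- (P2) every $\lambda\in\mathcal P$ has a profile $\mathbf x$ with $\Psi_{\mathbf x}(\lambda)=\Psi_{\mathbf x}'(\lambda)=0$.

**Lemma 3.** *Take a price system with $n<N$, and $K_0\in\{1,K\}$ with $K_0|\mathcal P|\ge2$. Set*

$$\bar\varepsilon=\frac{\Delta^2}{128(n+1)L},\qquad\varepsilon=\min\Big\{\bar\varepsilon,\ \frac18\sqrt{\frac{K_0|\mathcal P|}T}\Big\}.$$

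*If $\rho\le\bar\varepsilon$, there is a family of stationary Bernoulli environments, differing only in campaign $0$, on which every policy has worst-case regret at least $\varepsilon T/8$.*

*Proof.* **Curves.** Put $b=1/(n+1)$, $\delta=b/(2L)$ and

$$\kappa=\frac{2\varepsilon}{\delta\Delta^2}=\frac{\varepsilon}{32\bar\varepsilon}\le\frac1{32}.$$

For a function $\psi$ of the system and $\lambda\in\mathcal P\cup\{-1,1\}$, define

$$g_{\psi,\lambda}(y)=\tfrac12+\kappa\big[\delta\psi(\lambda)+(1+\lambda)(y-b)\big],\qquad f_\psi(y)=\min\Big\{1,\ \frac{2y}b,\ \min_\lambda g_{\psi,\lambda}(y)\Big\}.$$

The lines $g_{\psi,\lambda}$ have nonnegative slopes. On $[0,2]$ they lie in $[1/4,3/4]$, even if raised by $\varepsilon$. In particular, $f_\psi\in\mathcal F$.

At the budget $y_\psi(\lambda)=b-\delta\psi'(\lambda)\in[b/2,3b/2]$, we have

$$g_{\psi,\lambda'}-g_{\psi,\lambda}=\kappa\delta\big[\psi(\lambda')-\psi(\lambda)-\psi'(\lambda)(\lambda'-\lambda)\big]\ge0.\tag{5}$$

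Thus $f_\psi=g_{\psi,\lambda}$ at that budget. For $\psi=\psi_0$ and $\lambda'\ne\lambda$, the difference in (5) is at least $\kappa\delta\Delta^2/2=\varepsilon$.

**Environments.** In the null environment, campaign $j\ge1$ with bid $x$ has curve $f_{\psi_{j,x}}$, and campaign $0$ has curve $f_{\psi_0}$ for every bid. Revenues are independent Bernoulli variables.

Split the bids of campaign $0$ into $K_0$ classes, either singletons or a single class. Let $\Omega$ be the set of pairs $\omega=(k,\lambda)$ of a class and a price in $\mathcal P$. Environment $\omega$ raises the line $g_{\psi_0,\lambda}$ by $\varepsilon$ for the bids in class $k$. Its curves still belong to $\mathcal F$.

**Revenues.** Let $v_0=(n+1)/2$. For a profile $\mathbf x$ of the known campaigns and any price $\lambda$, the corresponding $n+1$ lines sum to

$$v_0+\kappa\Big[\delta\Psi_{\mathbf x}(\lambda)+(1+\lambda)\Big(\sum_{j=0}^ny_j-1\Big)\Big].\tag{6}$$

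Fix $\omega=(k,\lambda)$. Take the profile given by (P2), a bid of class $k$, and the budgets $y_\psi(\lambda)$. These budgets sum to $1-\delta\Psi_{\mathbf x}'(\lambda)=1$. By (5) and (6), this superarm earns $v_0+\varepsilon$.

Say that a play *matches* $\omega$ if campaign $0$ uses a bid of class $k$ and $\lambda(\mathbf x)=\lambda$. Apply (6) at the price $\lambda(\mathbf x)$, and note that $2\kappa\rho\le\varepsilon/16$. In environment $\omega$, any admissible play earns at most

$$v_0+\varepsilon/16+\varepsilon\,\mathbf 1\{\text{it matches }\omega\}.$$

If $T_\omega$ counts the matching days, the regret in $\omega$ is therefore at least $\varepsilon(15T/16-\mathbb E_\omega T_\omega)$.

**Information.** Let $T_\omega'$ count the days on which campaign $0$ uses a bid of class $k$ and a budget where $g_{\psi_0,\lambda}$ is the unique lowest line. Then $\sum_\omega T_\omega\le T$ and $\sum_\omega T_\omega'\le T$.

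Environment $\omega$ differs from the null only on the days counted by $T_\omega'$. Where the two means differ, they lie in $[1/4,3/4]$ and are within $\varepsilon$ of each other. The chain rule gives

$$\mathrm{KL}(\mathbb P_0,\mathbb P_\omega)\le\tfrac{16}3\varepsilon^2\,\mathbb E_0T_\omega'.$$

By the Pinsker and Jensen inequalities,

$$\frac1{|\Omega|}\sum_\omega\mathbb E_\omega T_\omega\le\frac T{|\Omega|}+T\sqrt{\frac{8\varepsilon^2T}{3|\Omega|}}\le\frac{3T}4.$$

So some environment has regret at least $3\varepsilon T/16\ge\varepsilon T/8$. ∎

The next lemma is the central construction.

**Lemma 4.** *Let $n,q\ge1$ and $Q=14q$. For $a\in\{0,\dots,q-1\}^n$, put $\lambda_a=\sum_{s=1}^na_sQ^{-s}\in[0,1/14]$. There are convex $C^1$ functions $\psi_0$ and $\psi_{s,x}$ on $[-1,1]$, for $1\le s\le n$ and $0\le x<q$, such that, for every $a$,*

$$\psi_0(\lambda)+\sum_{s=1}^n\psi_{s,a_s}(\lambda)=(\lambda-\lambda_a)^2\qquad\text{in a neighborhood of }\lambda_a.$$

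*All of them satisfy $|\psi|\le1$ and $|\psi'|\le2$, and $\psi_0$ is $1$-strongly convex.*

*Proof.* Let $\tau$ be the odd $C^1$ function with $\tau(u)=u$ on $[0,1]$, $\tau''=-1/2$ on $(1,5)$, $\tau''=1/2$ on $(5,7)$, and $\tau=0$ on $[7,\infty)$. This is consistent, because $\tau(5)=1$ and $\tau'(5)=-1$ give $\tau(7)=\tau'(7)=0$. Moreover, $|\tau|\le2$ and $|\tau'|\le1$.

Write $\lambda_a^s=\sum_{i\le s}a_iQ^{-i}$ and $r_s=qQ^{-s}=Q^{-(s-1)}/14$. The *centers* of level $s$ are the distinct values $c$ of $\lambda_a^{s-1}$. Each has a *window* $(c-7r_s,c+7r_s)$ and a *core* $[c-r_s,c+r_s]$. The centers are integer multiples of $14r_s$, so the windows of one level are disjoint.

A window of level $s+1$ has center $c+a_sQ^{-s}$ and radius $Q^{-s}/2$. It therefore lies inside the core of the level-$s$ center $c$. Let $E_s$ be the union of the level-$s$ windows with their cores removed. The nesting shows that $E_1,\dots,E_n$ are pairwise disjoint.

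Define

$$\sigma_s(\lambda)=\sum_c r_s\,\tau\Big(\frac{\lambda-c}{r_s}\Big),$$

summing over the centers of level $s$. On the core of $c$, we have $\sigma_s(\lambda)=\lambda-c$. Almost everywhere, $|\sigma_s''|\le\mathbf 1_{E_s}/(2r_s)$.

Let $\chi_s(\lambda)=\int_0^\lambda\int_0^v\mathbf 1_{E_s}(z)\,dz\,dv$, and set

$$\psi_{s,x}=\chi_s-2xQ^{-s}\sigma_s+x^2Q^{-2s},\qquad\psi_0(\lambda)=\lambda^2-\sum_s\chi_s(\lambda).$$

These functions are $C^1$ and piecewise quadratic. Since $xQ^{-s}\le r_s$, we have $\psi_{s,x}''\ge0$. Since the sets $E_s$ are disjoint, $1\le\psi_0''\le2$. Together with $\psi_0(0)=\psi_0'(0)=0$, this gives the bounds on $\psi_0$. The bounds on $\psi_{s,x}$ follow from $|\chi_s|\le1/2$, $|\chi_s'|\le1$, $|\sigma_s|\le2r_s$, $|\sigma_s'|\le1$ and $r_s\le1/14$.

For every $s$, the point $\lambda_a$ is interior to the core of $\lambda_a^{s-1}$. Near $\lambda_a$, therefore,

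$$\psi_{s,a_s}(\lambda)-\chi_s(\lambda)=(\lambda-\lambda_a^s)^2-(\lambda-\lambda_a^{s-1})^2.$$

The sum over $s$ telescopes to $(\lambda-\lambda_a)^2-\lambda^2$. ∎

**Proof of Theorem 3.** If $n=0$, give one campaign the curves $\theta_x\min\{1,y\}$. A play at any budget can be simulated by thinning a pull of a Bernoulli arm with mean $\theta_x$, and it earns no more than that pull. For $T\ge K\ge2$, every policy has pseudo-regret at least $\sqrt{KT}/20$ on some $K$-armed Bernoulli bandit [18, Theorem 5.1 and its proof].

For $n\ge1$, use Lemma 4, letting the bids $x\ge q$ duplicate bid $q-1$. This gives an $(n,(14q)^{-n},2)$ price system with $\mathcal P=\{\lambda_a\}$ and $|\mathcal P|=q^n$. Since $256(n+1)\le512^n$,

$$\bar\varepsilon=\frac{(14q)^{-2n}}{256(n+1)}\ge(320q)^{-2n}\ge M_0^{-2}.$$

We also have $\rho\le M_0^{-2}$ and $\sqrt{Kq^n/T}\le\sqrt{M_0\cdot M_0^{-5}}=M_0^{-2}$. So Lemma 3 applies with $K_0=K$ and $\varepsilon=\frac18\sqrt{Kq^n/T}$. ∎

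**Proof of Theorem 4.** For the upper bound, use the better of Theorems 1 and 2.

If $N=1$ or $M_0<320^{N-1}$, the lower bound follows from Theorem 3 with $n=0$. Otherwise, take $n=N-1$ and $q=\min\{K,\lfloor M_0^{1/n}/320\rfloor\}$. Then $q^n\ge M/640^n$, and $\sqrt{640}<26$. For the long-horizon claim, take $n=N-1$ and $q=K$. ∎

**Proof of Theorem 5.** Start from Lemma 4, with $q\ge2$ and $n\ge1$. Replace campaign $s$ by $q$ campaigns $(s,x)$, each with two bids, *off* and *on*. Any further bids duplicate *off*. Put

$$W_s=(n+2)(n2^n+2^{s-1}).$$

Campaign $(s,x)$ has the zero function when off, and $\psi_{s,x}(\lambda)-W_s\lambda$ when on. Campaign $0$ has the function $\psi_0(\lambda)+\lambda\sum_sW_s$.

Given a profile, let $n_s$ be the number of campaigns $(s,\cdot)$ that are on. Put $n'=\sum_sn_s$ and $Z=\sum_sW_s(n_s-1)$, an integer multiple of $n+2$. There are three cases.

- If $n'<n$, then $Z<0$.
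- If $n'>n$, then $Z\ge(n+2)(n'-n)$.
- If $n'=n$ and $Z=0$, then $2^n-1$ is a sum of $n$ powers of two. Merging two equal powers would shorten this sum below the $n$ terms of the binary expansion, which is impossible. Hence every $n_s=1$.

Profiles with all $n_s=1$ reproduce the sums in Lemma 4. They satisfy (P1) and supply (P2). Every other profile has $|Z|\ge(n+2)\max\{1,n'-n\}\ge n'+1$. For such a profile, $\Psi(\operatorname{sign}Z)\le1+n'-|Z|\le0$, which is (P1).

We have obtained an $(nq,(14q)^{-n},2+\sum_sW_s)$ price system with $q^n$ prices. It satisfies $\bar\varepsilon\ge q^{-1}(C_1q)^{-2n}$ for an absolute constant $C_1\ge1$.

Fix $q$. For large $T$, let $n$ be the largest integer with $q^2(C_1q)^{5n}\le T$. Then $\sqrt{q^n/T}\le\bar\varepsilon$, and Lemma 3 with $K_0=1$ gives

$$\mathcal R_T^*\ge\tfrac1{64}\sqrt{q^nT}\ge c_q\,T^{\frac12+\frac{\log q}{10\log(C_1q)}}$$

for some $c_q>0$. The construction uses $nq+1=O(q\log T)$ campaigns. Choose $q$ so that the exponent exceeds $3/5-\zeta/2$, and then take $C_\zeta$ large. ∎

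**Proof of Theorem 6.** Implied constants in this proof may depend on $d$. Let $n=2d-1$.

**A linear test for polynomial profiles.** For $\mathbf x\in X^n$ and $1\le i\le d-1$, put

$$\nabla_i(\mathbf x)=\sum_{h=0}^d(-1)^h\binom dhx_{i+h}.$$

These differences all vanish exactly when $x_j=P(j)$ for some polynomial $P$ of degree less than $d$. Define integers $W_j=O(K^{d-2})$ by

$$\mathbf W\cdot\mathbf x=\sum_{i=1}^{d-1}(2^dK)^{i-1}\nabla_i(\mathbf x).$$

Since $|\nabla_i(\mathbf x)|<2^dK$, this sum vanishes exactly on the polynomial profiles. A unit vector has $2d-2\ge d$ zeros, so it is not polynomial. Hence every $W_j\ne0$.

**The price system.** Lagrange interpolation gives coefficients $c_j'=O(K^{d-1})$ and $c_j=O(K^{2d-2})$ such that, whenever $\deg P<d$,

$$P(K)=\sum_jc_j'P(j),\qquad P(K)^2=\sum_jc_jP(j)^2.$$

The first identity uses $d$ nodes, and the second uses all $2d-1$. Choose $D=\Theta(K^d)$ with $D\ge2$, $K\sum_j|c_j'|\le D/2$ and $K^2\sum_j|c_j|\le D^2$. Set

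$$\psi_0(\lambda)=\lambda^2,\qquad\psi_{j,x}(\lambda)=\frac{c_jx^2}{D^2}-\lambda\Big(4W_j+\frac{2c_j'}D\Big)x.$$

A polynomial profile has $\Psi_{\mathbf x}(\lambda)=(\lambda-P(K)/D)^2$. Any other profile has $\Psi_{\mathbf x}(\operatorname{sign}(\mathbf W\cdot\mathbf x))\le1-4+1+1<0$.

Let $\mathcal P\subset[-1/2,1/2]$ be the set of values $P(K)/D$ over polynomial profiles. Each $P(K)$ is an integer, because $P$ takes integer values at $d$ consecutive integers. The polynomials with integer coefficients in $[0,K/(d(2d)^d))$ give profiles in $X^n$ with distinct values $P(K)$. Hence $|\mathcal P|=\Omega(K^d)$.

This is a price system with $\Delta=1/D$ and $L=O(K^{d-1})$. In Lemma 3, with $K_0=1$ and $T=K^{7d-2}$, we get $\varepsilon=\Omega(K^{-(3d-1)})$. The regret is thus $\Omega(K^{4d-1})$, and $(4d-1)/(7d-2)>4/7$.

**Making the curves factorized.** Each $\psi_{j,x}$ is affine. So the budget $y_\psi(\lambda)$ in Lemma 3, and the revenue there, do not depend on $\lambda$. They equal

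$$w_j(x)=b+\delta\Big(4W_j+\frac{2c_j'}D\Big)x,\qquad v_j(x)=\frac12+\kappa\Big[\frac{\delta c_jx^2}{D^2}+w_j(x)-b\Big].$$

Replace the curve by $\min\{v_j(x),\ y\,v_j(x)/w_j(x)\}$. The new curve is nowhere larger, and it agrees with the old one at $w_j(x)$. The proof of Lemma 3 therefore still applies.

Between consecutive bids, $w_j$ changes by a constant of absolute value at least $3\delta$, while $\delta c_jx^2/D^2$ changes by at most $\delta$. The ratio of the change in $v_j$ to the change in $w_j$ thus lies in $[2\kappa/3,4\kappa/3]$. It is positive and smaller than $1/4\le v_j/w_j$. Order the bids so that $w_j$ increases. Then $n^{\mathsf{sat}}=v_j$ increases and $e^{\mathsf{sat}}=v_j/w_j$ decreases.

Finally, the curve of campaign $0$ does not depend on the bid. By (3), it is the mean of $\min\{1,ye\}$ for a random $e\ge0$. Draw $e$ independently each day, with Bernoulli revenue given the day's curve. The law of the observations is unchanged, and the expected clairvoyant value can only increase. Some realization of the daily curves is therefore a factorized environment with the claimed regret. ∎
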